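# Recycling Samples in Private Stochastic Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a differentially private (DP) gradient oracle has to discard each sample after one use in order to stay unbiased for the population risk. Current methods for finding second-order stationary points (SOSP) face a choice: **(i)** draw fresh samples and pay the full dimension-dependent cost of privacy for every batch, or **(ii)** reuse samples and accept a bias that is controlled only by the privacy parameter. We show that samples can be reused with negligible bias. Each record receives a secret sequence of signed weights, chosen so that its current weight extrapolates its past influence to zero. This gives a polynomial-time $(\epsilon,\delta)$-DP algorithm that, from $n$ samples in dimension $d$, returns an $\alpha$-SOSP of the population risk with
$$\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3}+\Big(\frac{\sqrt d}{n\sqrt\epsilon}\Big)^{4/7}\Big).$$
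The best previous privacy term in high dimension was $(\sqrt d/(n\epsilon))^{1/2}$, even for first-order stationary points. The result extends to heterogeneous clients with an untrusted server and needs no model selection.

## 1 Introduction

In private non-convex learning, the best known guarantees for the empirical risk are stronger than those for the population risk. With $n$ samples in dimension $d$, the empirical gradient can be made as small as $\tilde O((\sqrt d/(n\epsilon))^{2/3})$ [2, 5]. For the population risk, the best bound in high dimension is $\tilde O(n^{-1/3}+(\sqrt d/(n\epsilon))^{1/2})$. It is due to Arora et al. [2] for first-order stationary points (FOSP) and to Liu and Talwar [3] for SOSP.

Tao et al. [1] separate the population problem into an optimizer and an oracle. The oracle returns the population gradient, a zero-mean sampling error and Gaussian noise. The optimizer recognizes an SOSP by the absence of model drift, which lets it run across clients that do not trust the server. Their oracle, `Ada-DP-SPIDER`, obtains both privacy and zero-mean error by using every record once. This raises a question about the oracle itself:

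> *Can a private gradient oracle use the same records many times and still be unbiased for the population gradient?*

**Limitations in the State-of-the-Art.** The two standard ways of managing samples each lose a polynomial factor. **(i)** With fresh samples, every batch must be large enough to absorb its own privacy noise. **(ii)** With reused samples, the iterate depends on the records at which its gradient is evaluated. Bounding the resulting bias by a transfer theorem forces the privacy parameter down to the target accuracy. Section 3 quantifies both losses.

**Our Contributions.** We answer the question affirmatively, up to a bias that can be made an arbitrarily small inverse polynomial.

**1. A generic sample-recycling framework.** We answer $k$ adaptively chosen mean queries with values in the unit ball of $\mathbb R^d$, privately and with population error $\alpha$, from
$$n=\tilde O\Big(\frac k{\alpha^2}+\frac{\sqrt d}{\alpha}\Big(\frac{\sqrt k}{\epsilon}+\frac{k^{3/4}}{\sqrt\epsilon}\Big)\Big)\tag{1}$$
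samples. Each query may be replaced by a whole adaptive pass over the data.

**2. Improved error rates for DP non-convex optimization.** We raise the exponent of the privacy term from $1/2$ to at least $4/7$, for both FOSP and SOSP. When $\epsilon\le(\sqrt d/n)^{1/4}$, the privacy term matches the empirical-risk rate above. For $\epsilon=1$, ignoring logarithms, the bounds compare as follows.

| Method | Privacy term | Error at $d=n$ | Error is $n^{-1/3}$ for |
|---|---|---|---|
| Tao et al. [1] | $(\sqrt d/n)^{2/5}$ | $n^{-1/5}$ | $d\le n^{1/3}$ |
| Arora et al. [2] (FOSP), Liu and Talwar [3] | $(\sqrt d/n)^{1/2}$ | $n^{-1/4}$ | $d\le n^{2/3}$ |
| Theorem 2 | $(\sqrt d/n)^{4/7}$ | $n^{-2/7}$ | $d\le n^{5/6}$ |

**3. Application to distributed learning.** For $m$ heterogeneous clients, we improve the privacy term $(\sqrt d/(\sqrt m\,n\epsilon))^{2/5}$ of [1] to at most $(\sqrt d/(\sqrt m\,n\epsilon))^{4/7}$. As in [1], the algorithm outputs an SOSP directly.

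All proofs are in the Appendix.

## 2 Related Work

**Private Stochastic Optimization.** The empirical exponent $2/3$ appears in [2, 5] for FOSP and in [4] for SOSP. Lowy, Ullman and Wright [6] use an exponential-time warm start to improve empirical and population rates when $d<n\epsilon$. Uniform convergence transfers empirical guarantees at an extra cost of $\tilde O(\sqrt{d/n})$. Neither approach helps when $d\ge n$. Private SOSP have recently been studied for minimax problems as well [22].

**Finding Second-Order Stationary Points.** Our optimizer is built from known parts. It uses SPIDER [16] with restarts triggered by movement [4]. Following Liu and Talwar [3], it spends samples in proportion to step length and accumulates gradient differences by the tree mechanism [17, 18]. Its stopping rule is the drift criterion of [1] applied to a quadratic model, which makes it a noisy power method [19]. The improvement in rate comes from how samples are reused.

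**Adaptive Data Analysis.** DP limits overfitting under adaptive reuse [9, 10], a fact applied to non-convex optimization in [11]. We cancel the overfitting instead. Three ideas from elsewhere shaped the construction:

- Data fission [12] uses auxiliary randomness to split one observation into independent parts in parametric models.
- Richardson extrapolation in a variance parameter underlies the SIMEX method [13].
- The Mecke identity [14] relates a sum over a Poisson sample to the addition of one point.

Our Lemma 1 is a form of fully adaptive Gaussian composition [15].

**Distributed Learning.** First-order guarantees for the empirical risk are given in [7] without a trusted server and in [8] with one. The closest result to ours is the population SOSP guarantee of [1, Theorem 3].

## 3 Limitations of the State-of-the-Art

This section is an informal accounting, with logarithms and smoothness constants suppressed. A descent method that decreases the objective at rate $\alpha$ per unit length travels a distance $O(1/\alpha)$. Variance reduction maintains the gradient along each unit of length at roughly the cost of one mean estimate with error $\alpha$. The oracle therefore faces $k\approx1/\alpha$ adaptive estimation tasks.

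### 3.1 Limitation 1: Fresh Samples Do Not Share the Cost of Privacy

One task takes $1/\alpha^2+\sqrt d/(\alpha\epsilon)$ samples. Splitting the data among the tasks gives
$$n\approx \frac k{\alpha^2}+\frac{k\sqrt d}{\alpha\epsilon}.$$
With $k=1/\alpha$, this is the rate of [2, 3]. The second term is linear in $k$, whereas composition on a common dataset costs only $\sqrt k$.

### 3.2 Limitation 2: Reused Samples Are Biased

Running every task on the whole dataset at privacy level $\epsilon'$ takes $\sqrt{kd}/(\alpha\epsilon')$ samples. Transfer theorems bound the resulting bias by about $\epsilon'$, so they require $\epsilon'\le\alpha$. The cost is then at least $\sqrt{kd}/\alpha^2$, which corresponds to error $(\sqrt d/n)^{2/5}$. For constant $\epsilon$ and $k=1/\alpha$, the dimension-dependent term of (1) is smaller than that of either strategy.

## 4 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $C,C_0$ denote sufficiently large absolute constants. The notation $\tilde O$ hides polylogarithmic factors, and in error rates it also hides the constants $G,M,\rho,U$ below. Throughout, $\epsilon\in(0,1]$ and $\delta,\omega\in(0,1/2)$, where $\omega$ is the failure probability.

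**Stochastic Optimization.** Client $j\in[m]$ holds $n$ i.i.d. records from a distribution $\mathcal D_j$ on $\mathcal Z$, independently of the other clients. The distributions may differ arbitrarily. The single-machine problem is the case $m=1$. For a function $A$ on $\mathcal Z$, put
$$\mathsf E[A]=\frac1m\sum_{j=1}^m\mathbb E_{z\sim\mathcal D_j}A(z).$$
The population risk is $F(x)=\mathsf E[f(x;\cdot)]$.

**Assumption 1.** Every $f(\cdot;z)$ is $G$-Lipschitz and has an $M$-Lipschitz gradient and a $\rho$-Lipschitz Hessian on $\mathbb R^d$.

**Assumption 2.** A public point $x_0$ satisfies $F(x_0)-\inf F\le U$.

**Definition 1.** A point $x$ is an *$\alpha$-FOSP* if $\|\nabla F(x)\|\le\alpha$. It is an *$\alpha$-SOSP* if in addition $\nabla^2F(x)\succeq-\sqrt{\rho\alpha}\,I$.

**Differential Privacy.** We protect everything that the server sees.

**Definition 2.** A protocol is *$(\epsilon,\delta)$-inter-client record-level DP (ICRL-DP)* if its full transcript $\Pi$ satisfies
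$$\mathbb P[\Pi(D)\in S]\le e^\epsilon\,\mathbb P[\Pi(D')\in S]+\delta$$
for all events $S$ and all datasets $D,D'$ that differ in one record of one client.

This implies the notion used in [1]. For $m=1$ it implies ordinary $(\epsilon,\delta)$-DP.

## 5 Our Generic Sample-Recycling Framework

### 5.1 Oracle Setup

Our oracle, called a *pool*, operates for at most $k$ *epochs*. Fix an integer $\iota\ge C\log(mndk/(\delta\omega))$, assume $n\ge2\iota$, and set
$$B=\Big\lfloor\frac n{2\iota}\Big\rfloor,\qquad W=16\,\iota^{5/2}\sqrt k,\qquad \sigma=C_0\,\iota^3\Big(\frac{\sqrt k}{\epsilon}+\frac{k^{3/4}}{\sqrt\epsilon}\Big).\tag{2}$$
Each client contributes $B$ *slots* of $\iota$ records, so a pool uses at most half of the data.

The pool interacts with an *analyst*. This is any randomized process that makes a bounded number of requests and learns about the pool only through the replies. The analyst decides when each epoch ends. The transcript consists of its coins, its requests and all replies.

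A *request* is a list of maps $\phi_1,\dots,\phi_B:\mathcal Z\to\mathbb R^d$. It *involves* index $i$ if $\phi_i\not\equiv0$. In each epoch, the requests must satisfy
$$\sum_{\text{requests}}\ \sup_z\|\phi_i(z)\|^2\le1\qquad\text{for every }i\in[B].\tag{3}$$

### 5.2 Our Approach: Signed Weights That Extrapolate to Zero

For $l\in[\iota]$, define
$$\theta_l=\frac{(2l-1)\pi}{4\iota},\qquad \nu_l=W\sin\theta_l,\qquad c_l=1+2\sum_{r=1}^{\iota-1}\cos(2r\theta_l).$$
The *weight law* $\mathcal W$ on $\mathbb R^k$ is sampled as follows. Draw $l$ uniformly from $[\iota]$, and then draw $s\in\{\pm1\}^k$ with probability
$$2^{-k}\Big(1+\operatorname{clip}\Big(\frac{c_l}{\nu_l}\sum_{t=1}^ks_t\Big)\Big),\tag{4}$$
where $\operatorname{clip}$ is the projection onto $[-\frac12,\frac12]$. Output $w=\nu_ls$. Since $\operatorname{clip}$ is odd, (4) is a probability distribution. It can be sampled by rejection from the uniform distribution.

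> **Algorithm 1: `Signed-Pool`**
>
> 1. For each slot $(j,i)$ independently, client $j$ draws $N\in\{0,\dots,\iota\}$ with $\mathbb P[N=r]\propto1/r!$. The first $N$ records of the slot are *active*.
> 2. Each active record $z_a$ receives an independent vector $w_a\sim\mathcal W$. The counts and weights remain secret.
> 3. To a request in epoch $t$, client $j$ replies with
> $$\sum_{i=1}^B\ \sum_{a\text{ active in }(j,i)}w_{a,t}\,\phi_i(z_a)+\mathcal N(0,\sigma^2I).$$

The *content* of a slot consists of its records, count and weights. Write
$$\hat{\mathsf E}_{i,t}[A]=\frac1m\sum_{j=1}^m\ \sum_{a\text{ active in }(j,i)}w_{a,t}A(z_a).$$
The average of the clients' replies is $\sum_i\hat{\mathsf E}_{i,t}[\phi_i]+\mathcal N(0,\sigma^2I/m)$.

The weight law is designed around one identity. Let $\varphi(w)$ be the expected value of a quantity determined before a record is used in epoch $t$, viewed as a function of that record's weights. Then
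$$\mathbb E[w_t\,\varphi(w)]\approx\varphi(0).$$
Thus multiplication by the current weight makes the past look as if the record had never been used.

Each part of Algorithm 1 has its own role. The tilt in (4) is linear, so it gives each sign a mean while keeping $\mathbb E[s_ts_{t'}]=0$ for $t\ne t'$. The influence that remains depends only on the magnitude $\nu_l$. The privacy noise makes this dependence analytic, and the coefficients $c_l$ extrapolate it to magnitude zero. Finally, the Poisson counts ensure that the pool with one record removed looks like the original pool.

### 5.3 Main Results for `Signed-Pool`

We first reduce the whole interaction to one Gaussian shift. Below, $Y\sim\mathcal N(0,I_k)$.

**Lemma 1 (Gaussian Reduction).** Fix the content of the pool except for the weights of one active record. Let $\Phi$ be a function of the transcript with values in a compact interval $J$. Let $\varphi(w)$ be its expectation when that record's weights equal $w\in\mathbb R^k$. Then there is a function $g:\mathbb R^k\to J$ such that $\varphi(w)=\mathbb E\,g(Y+w/\sigma)$ for all $w$.

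Privacy and unbiasedness now become properties of $\mathcal W$ alone.

**Lemma 2 (Hiding and Extrapolation).** Let $\varphi(w)=\mathbb E\,g(Y+w/\sigma)$ and $w\sim\mathcal W$.

(a) If $0\le g\le1$, then $|\mathbb E\varphi(w)-\varphi(0)|\le\frac\epsilon5\varphi(0)+4e^{-\iota/2}$.

(b) If $|g|\le1$ and $\varphi$ does not depend on $w_t$, then $|\mathbb E[w_t\varphi(w)]-\varphi(0)|\le2We^{-\iota}$.

The next lemma answers the question in the introduction.

**Lemma 3 (Unbiasedness After Reuse).** Fix a slot $(j,i)$ and an epoch $t$. Consider a stopping time at which no request of epoch $t$ involving $i$ has been answered. Let $\psi:\mathcal Z\to[-1,1]$ be a random function determined by the transcript up to that time and by the contents of the other slots. Then
$$\Big|\,\mathbb E\Big[\sum_{a\text{ active in }(j,i)}w_{a,t}\,\psi(z_a)-\mathbb E_{z\sim\mathcal D_j}\psi(z)\Big]\Big|\le3We^{-\iota}.$$

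Sampling errors therefore behave like martingale differences, however the earlier epochs were used.

**Theorem 1 (Guarantee of `Signed-Pool`).** For every analyst obeying (3), the following hold.

(i) Algorithm 1 is $(\epsilon,\delta)$-ICRL-DP.

(ii) Suppose that in each epoch the analyst declares maps $A_1,A_2,\dots$ in this order. They take values in $\mathbb R^d$ or in the symmetric $d\times d$ matrices, and have norm at most $1$. Suppose each $A_i$ is declared before any request of that epoch involves $i$. Then, with probability at least $1-\omega/8$, for all epochs $t$ and all declared indices $i$,
$$\Big\|\sum_{i'\le i}\big(\hat{\mathsf E}_{i',t}[A_{i'}]-\mathsf E[A_{i'}]\big)\Big\|\le32\,\iota^4\sqrt{kB/m}.$$

A *pass* is an epoch that runs the tree mechanism. The analyst supplies maps $q_1,\dots,q_B$ into the unit ball of $\mathbb R^d$, one at a time. After supplying $q_i$, it makes one request for each dyadic interval ending at $i$, with $\phi_{i'}=q_{i'}/\sqrt\iota$ on the interval and $\phi_{i'}=0$ elsewhere. It then forms $\hat S_i$, which is $\sqrt\iota$ times the sum of the averaged replies over the dyadic decomposition of $[i]$. Define
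$$\beta(k)=\frac1B\Big(32\,\iota^4\sqrt{\frac{kB}m}+8\,\iota^{3/2}\sigma\sqrt{\frac dm}\Big)=\tilde O\Big(\sqrt{\frac k{mn}}+\frac{\sqrt d}{\sqrt m\,n}\Big(\frac{\sqrt k}\epsilon+\frac{k^{3/4}}{\sqrt\epsilon}\Big)\Big).\tag{5}$$

**Corollary 1 (Recycled Passes).** A pool supports $k$ adaptive passes. With probability at least $1-\omega/4$, in every pass and for every $i$,
$$\Big\|\hat S_i-\sum_{i'\le i}\mathsf E[q_{i'}]\Big\|\le\beta(k)B.$$

Taking $m=1$ and $q_1=\dots=q_B$ within each pass gives (1).

## 6 Improved Error Rate for Finding SOSP in DP Stochastic Optimization

### 6.1 Recycled Gradient Oracle and Drift Test

Given a target $\alpha$, set
$$\gamma=\sqrt{\rho\alpha},\quad R=\frac\gamma{2\rho},\quad h=\frac G{MB},\quad k_1=2+\Big\lceil\frac{192\,UM}{G\alpha}\Big\rceil,\quad k_2=1+\Big\lceil\frac{96\,U\sqrt\rho}{\alpha^{3/2}}\Big\rceil.$$
We use two pools on disjoint halves of the data, with the same $\iota$. The first has $k_1$ epochs and supplies gradients. The second has $k_2$ epochs and tests curvature. Each takes its own $W$ and $\sigma$ from (2).

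> **Algorithm 2: `Recycled-SPIDER`** (first pool; maintains a point $x$ and an estimate $\hat g$)
>
> **Restart.** Run a full pass with $q_i=\nabla f(x;\cdot)/G$ for all $i$. Set $\hat g=\hat g_0=G\hat S_B/B$, and open a new pass.
>
> **Move to $x'$**, where $\|x'-x\|\le h$. Supply $q_i=(\nabla f(x';\cdot)-\nabla f(x;\cdot))/(Mh)$ as the next map of the open pass. Set $x=x'$ and $\hat g=\hat g_0+Mh\,\hat S_i$. If $i=B$, Restart.

For the curvature test, let $\eta=1/(2M)$ and $\Gamma=1+\lceil8\iota/(\eta\gamma)\rceil$.

> **Algorithm 3: `Drift-Test`$(x)$** (one epoch of the second pool)
>
> Set $y_0=0$. For $\tau=0,\dots,\Gamma-1$:
>
> 1. Request $\phi_i(z)=\nabla^2f(x;z)\,y_\tau/(M\sqrt\Gamma)$ for all $i$. Let $p_\tau$ be $M\sqrt\Gamma/B$ times the averaged reply.
> 2. Set $y_{\tau+1}=y_\tau-\eta\,(p_\tau+\frac\gamma2y_\tau)$.
> 3. If $\|y_{\tau+1}\|\ge1$, return $u=y_{\tau+1}/\|y_{\tau+1}\|$.
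>
> If the loop finishes, return "no drift".

Every request is made with $\|y_\tau\|<1$, so (3) holds. As advocated in [1], the privacy noise is the only perturbation.

> **Algorithm 4: Main algorithm**
>
> Restart at $x_0$, and repeat:
>
> 1. If $\|\hat g\|>\alpha/2$, Move to $x-h\hat g/\|\hat g\|$.
> 2. Otherwise, run `Drift-Test`$(x)$. On "no drift", output $x$. If it returns $u$, choose the sign of $u$ so that $\langle\hat g,u\rangle\le0$, and go to $x+Ru$ in $\lceil R/h\rceil$ equal Moves.
>
> If a pool runs out of epochs, stop and output $x$.

### 6.2 Error Rate Analysis

We require
$$96\,G\beta(k_1)\le\alpha,\qquad 8M\beta(k_2)\le\gamma\le M,\qquad 2G\le\alpha B.\tag{6}$$

**Lemma 4 (Gradient Estimate Error).** With probability at least $1-\omega/4$, Algorithm 2 maintains $\|\hat g-\nabla F(x)\|\le2G\beta(k_1)$ throughout.

**Lemma 5 (Drift Detects Curvature).** Under (6), with probability at least $1-\omega/4$, every call of Algorithm 3 is correct in the following sense. If it returns $u$, then $u^\top\nabla^2F(x)u\le-\gamma/3$. If it returns "no drift", then $\nabla^2F(x)\succeq-\gamma I$.

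**Lemma 6 (Number of Epochs).** Under (6), on the events of Lemmas 4 and 5, Algorithm 4 does not run out of epochs and outputs an $\alpha$-SOSP.

Solving (6) gives our main result. When the resulting $\alpha$ exceeds a constant, the algorithm simply outputs $x_0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $m=1$. Algorithm 4 is $(\epsilon,\delta)$-DP. With probability at least $1-\omega$, it returns an $\alpha$-SOSP of $F$ with
$$\alpha=\tilde O\Big(\frac1{n^{1/3}}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{2/3}+\Big(\frac{\sqrt d}{n\sqrt\epsilon}\Big)^{4/7}\Big).$$
It uses $O(n/\alpha)$ sample gradients and $\tilde O(n/\alpha^2)$ sample Hessian-vector products.

**Remark 1 (First-Order Points).** Stopping as soon as $\|\hat g\|\le\alpha/2$ returns an $\alpha$-FOSP at the same rate. This variant uses only gradients, and its analysis does not need a Lipschitz Hessian. It therefore also improves the population bound of [2] for Lipschitz, smooth losses.

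## 7 Extension to Distributed Learning

The algorithms and lemmas above were stated for any $m$. In a distributed run, each client draws its own weights and noise, and the server acts as the analyst. Lemma 3 holds separately for each $\mathcal D_j$, so no similarity between clients is needed.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $m\le n^2$. Algorithm 4 is $(\epsilon,\delta)$-ICRL-DP. With probability at least $1-\omega$, it returns an $\alpha$-SOSP of $F$ with
$$\alpha=\tilde O\Big(\frac1{(mn)^{1/3}}+\Big(\frac{\sqrt d}{\sqrt m\,n\epsilon}\Big)^{2/3}+\Big(\frac{\sqrt d}{\sqrt m\,n\sqrt\epsilon}\Big)^{4/7}\Big).$$
For $m>n^2$, the same holds with an additional term $\tilde O(1/n)$.

**Remark 2.** Every message is a vector in $\mathbb R^d$. No Hessian is transmitted, and no validation stage follows training.

## 8 Limitation Discussion

We do not prove that the exponent $4/7$ is optimal. It comes from the term $k^{3/4}$ in (2), and replacing that term by $\sqrt k$ would give $2/3$ for all $\epsilon$.

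A different weight law cannot achieve this within our scheme. For constant and linear $\varphi$, the extrapolation identity asks for $\mathbb Ew_t\approx1$ and $\mathbb E[w_tw_{t'}]\approx0$. Together with hiding, these conditions already force our dependence on $k$.

**Proposition 1.** Let $w\in[-V,V]^k$ be random, with $\mathbb Ew_t\ge\frac12$ for all $t$ and $\mathbb E[w_tw_{t'}]\le\frac18$ for all $t\ne t'$. Let $\delta<k/(128V^2)$, and suppose that $\mathbb P[w+\sigma Y\in S]\le e\,\mathbb P[\sigma Y\in S]+\delta$ for all $S$. Then $\sigma=\Omega\big(k^{3/4}/\sqrt{\log(1/\delta)}\big)$.

This proposition does not cover mechanisms whose weights or noise depend on the data. Our algorithm also uses more computation and communication than one-pass methods, and we have not optimized its logarithmic factors.

## 9 Conclusion

A private gradient oracle can reuse its records and remain essentially unbiased. Gaussian privacy noise makes each record's influence analytic in its weights, and a suitable law of signed weights cancels that influence. This improves the population error rates for private FOSP and SOSP, on one machine and across heterogeneous clients. It remains open whether the privacy term can reach the empirical-risk exponent $2/3$ for constant $\epsilon$.

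## A Useful Facts for Analysis

### A.1 Probability Tools

The first three facts are standard; see, for example, [21].

**Fact 1 (Gaussian concentration).** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $L\sqrt{2\iota}$ with probability at most $e^{-\iota}$. In particular, any centered Gaussian vector $X$ satisfies $\|X\|^2\le6\iota\,\mathbb E\|X\|^2$ with probability at least $1-e^{-\iota}$.

**Fact 2 (Bernstein).** Let $X_1,\dots,X_k$ be independent, with $|X_t|\le aY_t^2$ for standard Gaussians $Y_t$. With probability at least $1-2e^{-\iota}$, we have $|\sum_t(X_t-\mathbb EX_t)|\le Ca(\sqrt{k\iota}+\iota)$.

**Fact 3 (Golden–Thompson).** For symmetric matrices, $\operatorname{tr}e^{S+X}\le\operatorname{tr}(e^Se^X)$.

**Fact 4.** For $u\in\mathbb C$, let $\Lambda_u(Y)=\prod_{t=1}^k\cosh(uY_t)e^{-u^2/2}$. Then
$$\mathbb E|\Lambda_u(Y)|^2=\cosh(|u|^2)^k\le e^{k|u|^4/2}.$$

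*Proof.* For complex $a,b$, we have $\mathbb E[e^{aY_t-a^2/2}e^{bY_t-b^2/2}]=e^{ab}$. Average over $a=\pm u$ and $b=\pm\bar u$, and use independence. ∎

### A.2 Properties of the Weight Law

**Fact 5 (Extrapolation).** Every even polynomial $p$ of degree at most $2\iota-2$ satisfies $\frac1\iota\sum_lc_l\,p(\nu_l)=p(0)$.

*Proof.* Write $p(W\sin\theta)=\sum_{r=0}^{\iota-1}a_r\cos(2r\theta)$. By discrete cosine orthogonality, for $0\le r,r'<\iota$ the average $\frac1\iota\sum_l\cos(2r\theta_l)\cos(2r'\theta_l)$ equals $1$ if $r=r'=0$, equals $\frac12$ if $r=r'>0$, and vanishes otherwise. The left side is therefore $\sum_ra_r=p(0)$. ∎

**Fact 6 (Removing the clip).** Let $b_l=c_l/\nu_l$. The law (4) is within $\ell_1$-distance $e^{-\iota}$ of the signed measure $2^{-k}(1+b_l\sum_ts_t)$.

*Proof.* We have $|c_l|\le2\iota$ and $\nu_l\ge W/(2\iota)$, so $|b_l|\le1/(4\sqrt{\iota k})$. The clip acts only if $|\sum_ts_t|>2\sqrt{\iota k}$. For uniform signs, Hoeffding's inequality bounds the probability of this event by $2e^{-2\iota}$. By Cauchy–Schwarz, the distance is at most $|b_l|\sqrt k\cdot\sqrt2e^{-\iota}\le e^{-\iota}$. ∎

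## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 1

Let $z$ be the record, lying in slot $(j,i)$. In a reply of client $j$ during epoch $t$, it contributes $w_tv$, where $v=\phi_i(z)$ is determined by the earlier transcript. By (3), the values $\|v\|^2$ in one epoch sum to at most $1$.

At the end of each epoch, append a fictitious scalar reply $w_tv+\mathcal N(0,\sigma^2)$, with $v$ chosen to make this sum exactly $1$. At the end of the interaction, do the same for each unused epoch. The analyst ignores these replies. Let $P_w$ be the law of the extended transcript.

For each of the real and fictitious replies of client $j$, let $\xi$ be the reply minus the contributions of all other records. The ratio of its conditional densities under $P_w$ and $P_0$ is
$$\exp\Big(\frac{w_t\langle v,\xi\rangle}{\sigma^2}-\frac{w_t^2\|v\|^2}{2\sigma^2}\Big).$$
All other conditional laws agree. Define $Y_t=\sum\langle v,\xi\rangle/\sigma$, where the sum is over epoch $t$. Multiplying the ratios gives
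$$\frac{dP_w}{dP_0}=\exp\Big(\frac{\langle w,Y\rangle}\sigma-\frac{\|w\|^2}{2\sigma^2}\Big).$$
The right side has $P_0$-expectation $1$ for every $w$. Hence $Y$ has the moment generating function of $\mathcal N(0,I_k)$ under $P_0$, and so has that law. With $g(y)=\mathbb E_{P_0}[\Phi\mid Y=y]$, we obtain
$$\varphi(w)=\mathbb E\big[g(Y)\,e^{\langle w,Y\rangle/\sigma-\|w\|^2/(2\sigma^2)}\big]=\mathbb E\,g(Y+w/\sigma).\qquad∎$$

### B.2 Proof of Lemma 2

**Part (a).** It suffices to prove the bound conditionally on $l$. Put $u=\nu_l/\sigma$. By (2),
$$u^2\le\frac{256}{C_0^2}\cdot\frac{\epsilon}{\iota\sqrt k},\qquad |b_l|\,u=\frac{|c_l|}\sigma\le\frac{2\epsilon}{C_0\,\iota^2\sqrt k}.\tag{7}$$
We have $\mathbb E\varphi(w)=\mathbb E[g(Y)L]$, where $L$ is the average of $\prod_te^{us_tY_t-u^2/2}$ over $s$ drawn from (4). Integrating against the signed measure of Fact 6 instead gives
$$\tilde L=\Lambda_u(Y)\Big(1+b_l\sum_t\tanh(uY_t)\Big).$$
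Each product has mean $1$ over $Y$, so $\mathbb E|L-\tilde L|\le e^{-\iota}$.

Since $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, the mean of $\log\cosh(uY_t)$ is within $u^4/4$ of $u^2/2$. Fact 2 shows that, with probability at least $1-2e^{-\iota}$,
$$|\log\Lambda_u(Y)|\le Cu^2(\sqrt{k\iota}+\iota)+ku^4/4.$$
The sum $\sum_t\tanh(uY_t)$ has mean zero and is $u\sqrt k$-Lipschitz in $Y$. Fact 1 shows that, with probability at least $1-2e^{-\iota}$,
$$\Big|b_l\sum_t\tanh(uY_t)\Big|\le|b_l|\,u\sqrt{2k\iota}.$$
By (7), for large $C_0$ the event $\mathcal G=\{|\tilde L-1|\le\epsilon/5\}$ has probability at least $1-4e^{-\iota}$.

Moreover, $\mathbb EL=1$ and $0\le L\le\frac32\Lambda_u(Y)$. Fact 4 and (7) give $\mathbb E(L-1)^2\le2$. Splitting on $\mathcal G$, and using Cauchy–Schwarz on its complement,
$$|\mathbb E[g(Y)(L-1)]|\le\frac\epsilon5\,\mathbb Eg(Y)+e^{-\iota}+\sqrt{2\cdot4e^{-\iota}}\le\frac\epsilon5\varphi(0)+4e^{-\iota/2}.$$

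**Part (b).** Replacing (4) by the signed measure changes $\mathbb E[w_t\varphi(w)]$ by at most $We^{-\iota}$. Let $\mathbb E_s$ denote the average over uniform signs, and let $\bar\varphi(\nu)=\mathbb E_s\varphi(\nu s)$. Since $\varphi(\nu_ls)$ does not depend on $s_t$, only the term $t'=t$ survives in
$$\mathbb E_s\Big[\Big(1+b_l\sum_{t'}s_{t'}\Big)\nu_ls_t\,\varphi(\nu_ls)\Big]=c_l\,\bar\varphi(\nu_l).$$
It remains to compare $\frac1\iota\sum_lc_l\bar\varphi(\nu_l)$ with $\bar\varphi(0)=\varphi(0)$.

The formula $\bar\varphi(\nu)=\mathbb E[g(Y)\Lambda_{\nu/\sigma}(Y)]$ extends $\bar\varphi$ to an even entire function. By (2), $\sigma\ge2Wk^{1/4}$. Fact 4 then gives $|\bar\varphi|\le e^{1/4}$ on the circle $|\nu|=2W$. By Cauchy's estimate, the coefficient of $\nu^{2r}$ has modulus at most $e^{1/4}(2W)^{-2r}$.

On $[0,W]$, the Taylor polynomial of degree $2\iota-2$ thus approximates $\bar\varphi$ to within $e^{1/4}\sum_{r\ge\iota}4^{-r}\le2\cdot4^{-\iota}$. Fact 5 and $|c_l|\le2\iota$ yield
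$$\Big|\frac1\iota\sum_lc_l\bar\varphi(\nu_l)-\varphi(0)\Big|\le4\iota\,4^{-\iota}\le We^{-\iota}.\qquad∎$$

### B.3 Proof of Lemma 3

Number the records of the slot $z_1,\dots,z_\iota$. Write $\pi_r=\mathbb P[N=r]$ and $\bar\psi=\mathbb E_{z\sim\mathcal D_j}\psi(z)$. The active records enter the replies symmetrically, and $r\pi_r=\pi_{r-1}$. Therefore
$$\mathbb E\sum_{a\le N}w_{a,t}\psi(z_a)=\sum_{r=1}^\iota\pi_{r-1}\,\mathbb E[w_{r,t}\psi(z_r)\mid N=r].$$

Fix $r$, and condition on $N=r$ and on all remaining content of the pool except $w_r$. Apply Lemma 1 to $\Phi=\psi(z_r)$. The coordinate $w_{r,t}$ enters no reply before $\psi$ is determined, so the resulting $\varphi$ does not depend on it. By Lemma 2(b), the conditional expectation of $w_{r,t}\psi(z_r)$ is within $2We^{-\iota}$ of $\varphi(0)$.

When $w_r=0$, the interaction is the one in which this slot has $r-1$ active records, and $z_r$ is independent of $\psi$. Averaging $\varphi(0)$ over the conditioned content therefore gives $\mathbb E[\bar\psi\mid N=r-1]$. Consequently, the displayed expectation is within $2We^{-\iota}$ of
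$$\sum_{r=0}^{\iota-1}\pi_r\,\mathbb E[\bar\psi\mid N=r].$$
This differs from $\mathbb E\bar\psi$ by at most $\pi_\iota\le1/\iota!\le e^{-\iota}$. ∎

### B.4 Proof of Theorem 1

**Privacy.** Take two datasets that differ in one record. Condition on all counts and on the weights of the other records, whose laws do not depend on the data. If the differing record is inactive, the two transcripts have the same law.

Otherwise, let $P,P'$ be their laws. Let $P_0$ be the law when that record has zero weights, which is the same for both datasets. Put $\delta'=4e^{-\iota/2}$. Lemmas 1 and 2(a), applied to the indicator of an event $S$, give
$$P(S)\le(1+\tfrac\epsilon5)P_0(S)+\delta',\qquad P'(S)\ge(1-\tfrac\epsilon5)P_0(S)-\delta'.$$
Hence $P(S)\le(1+\epsilon/2)P'(S)+\frac52\delta'\le e^\epsilon P'(S)+\delta$. Averaging over the conditioning preserves this inequality.

**Accuracy.** We use the trace-exponential method [20] with a stopping rule. Identify a vector $q$ with the symmetric matrix $\begin{pmatrix}0&q^\top\\q&0\end{pmatrix}$, which has the same norm. We may then assume that the $A_i$ are symmetric matrices of order $d'\le d+1$. Maps that are never declared are set to zero.

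Fix an epoch $t$. Order the $T=mB$ slots first by $i$ and then by $j$. For the $r$-th slot $(j,i)$, put
$$X_r=\sum_{a\text{ active in }(j,i)}w_{a,t}A_i(z_a)-\mathbb E_{z\sim\mathcal D_j}A_i(z).$$
Then $\|X_r\|\le b:=2\iota W$. Let $\Theta=b\sqrt{T\iota}$. We show that all partial sums have norm at most $\Theta$ with high probability. This is immediate if $T\le\iota$, so assume $T>\iota$, and set $\lambda=\sqrt{\iota/T}/(2b)$.

Let $S_r$ be the partial sums, frozen once their largest eigenvalue exceeds $\Theta$. Let $Z_r=\operatorname{tr}e^{\lambda S_r}$, and let $\chi_r$ indicate that freezing has not occurred before step $r$. Since $\lambda b\le1$, we have $e^{\lambda X_r}\preceq(1+\lambda^2b^2)I+\lambda X_r$. Fact 3 gives
$$Z_r\le(1+\lambda^2b^2)Z_{r-1}+\lambda\chi_r\operatorname{tr}(e^{\lambda S_{r-1}}X_r).$$
Because $\lambda\Theta=\iota/2$, the function
$$\psi(z)=\frac{\chi_r\operatorname{tr}(e^{\lambda S_{r-1}}A_i(z))}{d'e^{\iota/2}}$$
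is bounded by $1$. It depends only on $A_1,\dots,A_i$ and on other slots, so Lemma 3 applies. Using $3\lambda W\le1$, we get
$$\mathbb EZ_r\le(1+\lambda^2b^2)\,\mathbb EZ_{r-1}+d'e^{-\iota/2}.$$
Since $Z_0=d'$, $T\lambda^2b^2=\iota/4$ and $T\le e^{\iota/2}$, it follows that $\mathbb EZ_T\le2d'e^{\iota/4}$.

Freezing forces $Z_T\ge e^{\iota/2}$, so it has probability at most $2d'e^{-\iota/4}$. Apply the same argument to $-A_i$, and take a union bound over epochs. The failure probability is at most $4kd'e^{-\iota/4}\le\omega/8$. Finally, $\Theta/m=32\iota^4\sqrt{kB/m}$. ∎

### B.5 Proof of Corollary 1

Each index lies in at most $1+\log_2B\le\iota$ dyadic intervals, so (3) holds. Each $q_i$ is fixed before any request of its pass involves $i$. Theorem 1(ii) therefore bounds the sampling error.

A prefix decomposes into at most $\iota$ dyadic intervals. The Gaussian part of $\hat S_i$ thus has variance at most $\iota^2\sigma^2/m$ per coordinate. By Fact 1, its norm is at most $3\iota^{3/2}\sigma\sqrt{d/m}$ for all passes and prefixes, except with probability $kBe^{-\iota}\le\omega/8$. The two bounds sum to at most $\beta(k)B$. ∎

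## C Omitted Proofs in Sections 6 and 7

When applying Section 5 to one pool, we regard the other pool as part of the analyst. This is valid because the pools use disjoint records and independent randomness.

### C.1 Proof of Lemma 4

By Assumption 1, all maps supplied by Algorithm 2 have norm at most $1$. Work on the event of Corollary 1, and let $\bar x$ be the point of the latest Restart. Then $\|\hat g_0-\nabla F(\bar x)\|\le G\beta(k_1)$.

In the open pass, the means telescope:
$$Mh\sum_{i'\le i}\mathsf E[q_{i'}]=\nabla F(x)-\nabla F(\bar x).$$
The additional error is therefore at most $MhB\beta(k_1)=G\beta(k_1)$. ∎

### C.2 Proof of Lemma 5

Write $\beta=\beta(k_2)$. At the start of the test in epoch $t$, declare $A_i=\nabla^2f(x;\cdot)/M$ for all $i$, and let
$$\hat H=\frac1B\sum_i\hat{\mathsf E}_{i,t}[\nabla^2f(x;\cdot)].$$
By Theorem 1(ii), except with probability $\omega/8$, every test has
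$$\|\hat H-\nabla^2F(x)\|\le M\beta\le\gamma/8.\tag{8}$$

Condition on the content of the pool and on the history before one test, and suppose that (8) holds for this test. Put $K=\hat H+\frac\gamma2I$, so that $\|\eta K\|\le1$. Until the test stops,
$$y_{\tau+1}=(I-\eta K)y_\tau-\eta\xi_\tau,\qquad \xi_\tau\sim\mathcal N(0,r^2I),\qquad r=\frac{M\sqrt\Gamma\,\sigma}{B\sqrt m},$$
where the $\xi_\tau$ are independent. For the analysis, continue this recursion up to time $\Gamma$. Every $y_\tau$ is then a centered Gaussian vector.

**Case 1: $\lambda_{\min}(\nabla^2F(x))<-\gamma$.** By (8), $K$ has a unit eigenvector $v$ with eigenvalue at most $-3\gamma/8$. The standard deviation of $\langle v,y_\Gamma\rangle$ is at least
$$\eta r\,(1+3\eta\gamma/8)^{\Gamma-1}\ge\eta r\,e^{\eta\gamma(\Gamma-1)/4}\ge\eta r\,e^{2\iota}\ge e^\iota,$$
where we used $\eta r\ge1/(2B\sqrt m)\ge e^{-\iota}$. The answer "no drift" requires $|\langle v,y_\Gamma\rangle|<1$, so it has probability at most $e^{-\iota}$.

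**Case 2: the test returns a direction.** Let $K_+$ be the positive part of $K$. Summing over the positive eigenvalues $\lambda$ of $K$,
$$\mathbb E[y_\tau^\top K_+y_\tau]\le\sum_{\lambda>0}\lambda\eta^2r^2\sum_{a\ge0}(1-\eta\lambda)^{2a}\le d\eta r^2.$$
Note that $\eta\Gamma\le9\iota/\gamma$. By Fact 1, except with probability $\Gamma e^{-\iota}$, all $\tau\le\Gamma$ satisfy
$$y_\tau^\top Ky_\tau\le6\iota\,d\eta r^2\le\frac{54\,\iota^2M^2\sigma^2d}{\gamma B^2m}\le\frac{M^2\beta^2}\gamma\le\frac\gamma{64}.$$
A returned direction comes from an iterate of norm at least $1$, so $u^\top Ku\le\gamma/64$. By (8),
$$u^\top\nabla^2F(x)u\le\frac\gamma{64}-\frac\gamma2+\frac\gamma8\le-\frac\gamma3.$$

Finally, (5) and (6) give $\Gamma\le18\iota M/\gamma\le\iota\sqrt{mn}$. The failures in the two cases therefore have total probability at most $k_2(\Gamma+1)e^{-\iota}\le\omega/8$. ∎

### C.3 Proof of Lemma 6

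By (6) and Lemma 4, the gradient error is at most $\alpha/48$. Also $Mh\le\alpha/2$ and $h\le R$.

**Gradient step.** By smoothness, a Move in step 1 changes $F$ by at most
$$-h\Big(\frac\alpha2-\frac\alpha{48}\Big)+\frac{Mh^2}2\le-\frac{\alpha h}5.$$

**Curvature step.** By Lemma 5 and the Lipschitz Hessian,
$$F(x+Ru)-F(x)\le\frac{\alpha R}{48}-\frac{\gamma R^2}6+\frac{\rho R^3}6=-\frac{\alpha R}{48}.$$
This step takes at most $2R/h$ Moves, so it decreases $F$ by at least $\alpha h/96$ per Move on average.

The total decrease is at most $U$, even when a step that has been planned but not yet carried out is included. Hence at most $96U/(\alpha h)$ Moves are ever planned. They require at most
$$2\Big(1+\frac{96U}{\alpha hB}\Big)=2+\frac{192\,UM}{G\alpha}\le k_1$$
passes. Likewise, at most $48U/(\alpha R)\le k_2-1$ tests return a direction.

Neither pool runs out, so the algorithm ends with the answer "no drift". At that point $\|\nabla F(x)\|\le\alpha/2+\alpha/48\le\alpha$ and $\nabla^2F(x)\succeq-\gamma I$. ∎

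### C.4 Proof of Theorems 2 and 3

Each record belongs to at most one pool, and every request obeys (3). Privacy follows from Theorem 1(i). By Lemmas 4–6, it remains to satisfy (6).

Let $\mu=\sqrt d/(\sqrt m\,n)$. For $\alpha\le\min\{1,G,M^2/\rho\}$, we have $\gamma\le M$, $k_1=O(\alpha^{-1})$ and $k_2=O(\alpha^{-3/2})$. We will take $\alpha\ge(mn)^{-1/3}$, so $\iota=O(\log(mnd/(\delta\omega)))$ is admissible for both pools. By (5),
$$\frac{\beta(k_1)}\alpha=\tilde O\Big(\frac{\alpha^{-3/2}}{\sqrt{mn}}+\frac\mu\epsilon\,\alpha^{-3/2}+\frac\mu{\sqrt\epsilon}\,\alpha^{-7/4}\Big),$$
$$\frac{\beta(k_2)}{\sqrt\alpha}=\tilde O\Big(\frac{\alpha^{-5/4}}{\sqrt{mn}}+\frac\mu\epsilon\,\alpha^{-5/4}+\frac\mu{\sqrt\epsilon}\,\alpha^{-13/8}\Big).$$
Since $\alpha\le1$, each term in the second line is at most the corresponding term in the first. The last condition of (6), and the requirement $n\ge2\iota$, both hold once $\alpha\ge8\iota G/n$. All conditions are therefore met by taking $\alpha$ to be a sufficiently large polylogarithmic multiple of
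$$(mn)^{-1/3}+(\mu/\epsilon)^{2/3}+(\mu/\sqrt\epsilon)^{4/7}+1/n.$$
For $m\le n^2$, the last term is at most the first.

If this choice exceeds $\min\{1,G,M^2/\rho\}$, the claim holds for $x_0$ after enlarging the hidden constant, because every point is a $\max\{G,M^2/\rho\}$-SOSP.

Each client evaluates $O(k_1n)=O(n/\alpha)$ gradients and $O(k_2\Gamma n)=\tilde O(n/\alpha^2)$ Hessian-vector products. ∎

## D Omitted Proof in Section 8

**Proof of Proposition 1.** The moment conditions give
$$\frac{k^2}4\le\mathbb E\Big(\sum_tw_t\Big)^2\le\mathbb E\|w\|^2+\frac{k^2}8.$$
Since $\|w\|^2\le kV^2$, the event $\|w\|^2\ge k^2/16$ has probability at least $k/(16V^2)$.

Let $S=\{y:\|y/\sigma\|^2>k+C\sqrt k\log(1/\delta)\}$. By Bernstein's inequality, $\mathbb P[\sigma Y\in S]\le\delta$. The hypothesis then gives $\mathbb P[w+\sigma Y\in S]\le4\delta$.

Given $w$, the variable $\|Y+w/\sigma\|^2$ has mean $k+\|w\|^2/\sigma^2$ and variance $2k+4\|w\|^2/\sigma^2$. Suppose that $k^2/(16\sigma^2)$ exceeds a sufficiently large multiple of $\sqrt k\log(1/\delta)$. On the event above, Chebyshev's inequality then puts $w+\sigma Y$ in $S$ with probability at least $1/2$. This gives $k/(32V^2)\le4\delta$, a contradiction. Hence $\sigma^2=\Omega(k^{3/2}/\log(1/\delta))$. ∎
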